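# HOW MUCH AUC CAN AN ADDITIVE HISTORY SUMMARY LOSE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent theorem on temporal link prediction bounds the optimal AUC advantage of the full interaction history over an additive summary by $\sqrt2\,\sigma$, where $\sigma$ measures accumulated per-event error. We determine the worst case exactly. In the same model, with balanced labels in finitely many evaluation groups, we bound the advantage by an explicit function of $\sigma$ and of the distribution of the summary's own prediction. For every such distribution and every $\sigma$ above the smallest feasible value, this function equals the supremum of the advantage over all models. Adding suitable noise to the prediction approaches the guarantee without using labels. If the prediction has density at most $K$ in each group, the advantage is at most $2K\sigma^2$. For predictions with mean $1/2$ in each group, this constant is exact, and a quadratic guarantee is impossible without a bounded density. Two extensions give the sharp dependence on temporal accumulation when errors are small.

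## 1 INTRODUCTION

Temporal link predictors often compress a query's history into a sum of event embeddings. Such summaries are cheap to update, but they discard information. Anonymous (2026) quantified this loss in a latent-state model with decaying events. Their Theorem 1 bounds the optimal AUC advantage of the full history by $\sqrt2\,\sigma$, where $\sigma=L(\varepsilon+\rho)\sqrt{\mathcal M}$ combines probability sensitivity, per-event error and temporal accumulation.

That bound charges every probability error to the AUC. However, an error changes the AUC only when it changes the order of two queries, and the chance of this depends on how crowded the predictions are. The distribution of the predictions is observable without labels. This leads to our question: **Given the distribution of a summary's predictions, how large can the full-history advantage be?**

We answer it with a formula involving one scalar minimization. The upper bound spreads out crowded predictions with mean-zero noise. The lower bound hides information from the summary in the same crowded regions. **The two bounds coincide**, so for any $\sigma$ above the smallest feasible value, no better guarantee follows from this information.

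Our contributions, all in the model of Section 2.1, are as follows:

- **We determine the worst-case advantage.** Theorem 1 covers every distribution of predictions and needs no smoothness or calibration assumption.
- **We characterize when the loss is quadratic.** A density bound $K$ improves $\sqrt2\,\sigma$ to $2K\sigma^2$, with a converse for predictions of mean $1/2$. We also obtain the optimal intermediate exponents (Corollary 2).
- **We sharpen the role of accumulation.** We give one bound for a prescribed law of conditional accumulation and one for bounded accumulation. Both are exact in explicit small-error ranges (Propositions 5 and 6).

## 2 PRELIMINARIES AND RELATED WORK

### 2.1 Preliminaries

**Temporal Model.** We use the model of Anonymous (2026). Each query belongs to an evaluation group $B$. As in batch-averaged evaluation, we take finitely many groups, each of positive weight. The label satisfies $\mathbb P(Y=1\mid B)=1/2$, and the context $C$ includes $B$. The history $H$ contains a uniformly bounded number of events, with marks $m_i$ and ages $a_i\in(0,T]$. The posterior is

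$$\eta:=\mathbb P(Y=1\mid H,C)=q_C(Z_0),\qquad Z_0=\sum_i e^{Aa_i}\big(v_C(m_i)+r_i\big).\tag{1}$$

Here $q_C:\mathbb R^d\to[0,1]$ is $L$-Lipschitz and $\|e^{Aa}\|_{\rm op}\le e^{-\beta a}$ with $\beta>0$. The corrections $r_i$ may depend on earlier events and satisfy $\|r_i\|_2\le\varepsilon$. The summary is $S=\sum_i\phi(m_i,a_i)$, and a linear map $D_C$ satisfies

$$\|D_C\phi(m,a)-e^{Aa}v_C(m)\|_2\le\rho e^{-\beta a}\tag{2}$$

for all marks and ages. An *admissible model* is any choice of distribution, maps and finite $T$ with these properties.

**Readout and Error Budget.** Define

$$X=q_C(D_CS),\quad W=\sum_ie^{-\beta a_i},\quad \mathcal M=\mathbb EW^2,\quad \kappa=L(\varepsilon+\rho),\quad \sigma=\kappa\sqrt{\mathcal M}.$$

We call $X$ the *readout*. Its law in group $b$ is $\nu_b$, and $\nu=(\nu_b)_b$. Summing the per-event errors in (1) and (2) gives

$$|\eta-X|\le\kappa W,\qquad \mathbb E(\eta-X)^2\le\sigma^2.\tag{3}$$

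**Full-History Advantage.** AUC is computed within each group, with half credit for ties, and then averaged. Let $\mathrm{AUC}^*_{H,C}$ and $\mathrm{AUC}^*_{S,C}$ be its maxima over scores based on $(H,C)$ and on $(S,C)$. Write

$$\Delta=\mathrm{AUC}^*_{H,C}-\mathrm{AUC}^*_{S,C},\qquad \mathrm{Reg}(f)=\mathrm{AUC}^*_{H,C}-\mathbb E_B[\mathrm{AUC}_B(f)].$$

The theorem of Anonymous (2026) states that $\Delta\le\min\{1/2,\sqrt2\,\sigma\}$.

### 2.2 Related Work

**Ranking Regret.** The standard plug-in inequality (Clémençon et al., 2008; Agarwal, 2014) gives $\Delta\le4\mathbb E|\eta-X|\le4\kappa\,\mathbb EW$. If $\eta$ puts mass $O(t^\alpha)$ on intervals of length $t$, low-noise inequalities give $O(\sigma^{2(1+\alpha)/(2+\alpha)})$ (Clémençon & Robbiano, 2011; Agarwal, 2014). This exponent, used recently by Sun & Cai (2026), is at most $4/3$. Uniform error bounds reach the exponent $1+\alpha$, but pay for the maximum of $W$. We obtain $1+\alpha$ from the second moment alone. Our condition concerns the observable readout rather than $\eta$, so the two hypotheses are not nested.

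**Sharp Bounds from Brier Information.** For a constant summary, the problem reduces to bounding Gini's mean difference by the variance. The constant $2/\sqrt3$ (Glasser, 1962) and the full curve for bounded variables (Cornilly et al., 2018) are known. The closest sharp result is that of Xu & Tan (2026). They find the exact AUC range for finitely many ordered bins under a shared Brier budget, when only the order within each bin is hidden. Our readout may be continuous or miscalibrated, and the history may reverse any of its comparisons.

**Ironing and Perturbation.** We use ironing (Myerson, 1981) and its connection with majorization (Kleiner et al., 2021). Isotonic projection of quantile functions also solves worst-case risk problems over Wasserstein balls (Bernard et al., 2024). Our spread-out law is a Wasserstein projection under a density constraint, as studied by De Philippis et al. (2016). Stabilizing decisions with noise goes back to Hannan (1957).

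## 3 THE EXACT FULL-HISTORY ADVANTAGE

We first measure the cost of spreading out the readout. Integrals without limits are over $u\in(0,1)$. For integrable $h$, let $h^\uparrow$ be the derivative of the greatest convex minorant of $w\mapsto\int_0^wh$. This is the isotonic regression of $h$.

Let $x_b$ be the quantile function of $\nu_b$. For $t>0$, define

$$y_{b,t}=tu+(x_b-tu)^\uparrow.\tag{4}$$

This is the quantile function of a law with density at most $1/t$. It equals $x_b$ when $\nu_b$ already satisfies that bound.

The quantile function of a balanced posterior lies in $\mathcal P=\{z:0\le z\le1,\ \int z=1/2\}$. The $L^2$ projection onto $\mathcal P$ is $\Pi y=\mathrm{clip}_{[0,1]}(y-c)$, where the constant $c$ makes the integral $1/2$. Set

$$\mathcal V_b(t)=\int\Big[y_{b,t}^2-x_b^2-(y_{b,t}-\Pi y_{b,t})^2\Big],\qquad \sigma_0(\nu)^2=\mathbb E_B\int(x_B-\Pi x_B)^2.\tag{5}$$

By (3) and rearrangement, every admissible model has $\sigma\ge\sigma_0(\nu)$. If every $\nu_b$ has mean $1/2$, then $\sigma_0(\nu)=0$.

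**Theorem 1** (Exact advantage of full-history prediction)**.**

*(i) In every admissible model, there are scores $f_t$, $t>0$, obtained by adding mean-zero noise to $X$, such that*

$$\boxed{0\le\Delta\le\inf_{t>0}\mathrm{Reg}(f_t)\le\Psi_\nu(\sigma):=\inf_{t>0}\frac2t\Big(\sigma^2+\mathbb E_B\mathcal V_B(t)\Big).}\tag{6}$$

*The law of the noise depends only on $t$, $X$ and $\nu_B$.*

*(ii) Fix the group weights, any laws $\nu_b$ on $[0,1]$, and any $L,\varepsilon,\rho,\beta,\mathcal M$ with $\sigma>\sigma_0(\nu)$. The supremum of $\Delta$ over admissible models with these data equals $\Psi_\nu(\sigma)$. Scalar states and summaries suffice.*

Part (i) is constructive: building $f_t$ requires neither labels nor the Bayes-optimal score of the summary. Part (ii) shows that even the Bayes-optimal score has no better worst-case guarantee. The supremum allows the window $T$ and the bound on event counts to vary.

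The proof is in Appendix A.2. Part (i) uses only the second inequality in (3), so it also covers nonlinear reconstructions with mean squared probability error at most $\sigma^2$.

## 4 CHARACTERIZING THE REMAINING ADVANTAGE

We next give bounds that need no minimization. Let

$$\omega(t)=\max_b\sup_a\nu_b\big((a,a+t]\big)\le1$$

be the concentration function of the readout. Let $K(\nu)$ be the largest essential supremum of the densities of the $\nu_b$, with $K(\nu)=\infty$ if some $\nu_b$ has no density.

**Corollary 2** (Explicit rates)**.** *The following hold in every admissible model.*

*(a) With no further assumption,*

$$\boxed{\Delta\le\frac{2}{\sqrt3}\,\sigma\,\omega\big(2\sqrt3\,\sigma\big).}\tag{7}$$

*(b) If $\omega(t)\le Kt^\alpha$ for all $t>0$, with $0<\alpha\le1$, then $\Delta\le4K\sigma^{1+\alpha}$. The exponent is optimal for each $\alpha$, already when $K=2$.*

*(c) If $K(\nu)<\infty$, then $\Delta\le\mathrm{Reg}(X)\le2K(\nu)\sigma^2$. For any $\nu$ whose components all have mean $1/2$,*

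$$\lim_{\sigma\downarrow0}\Psi_\nu(\sigma)/\sigma^2=2K(\nu)\in(0,\infty].\tag{8}$$

*(d) The smallest bound depending on $\sigma$ alone is*

$$\Phi(\sigma)=\begin{cases}2\sigma/\sqrt3,&\sigma^2\le1/12,\\ \frac12-6\big(\frac14-\sigma^2\big)_+^2,&\sigma^2\ge1/12.\end{cases}$$

**How crowded are the predictions?** Bound (7) is below $\sqrt2\,\sigma$ for every $\sigma>0$, and it is $o(\sigma)$ for any fixed atomless $\nu$. For $\sigma=0.01$ and density at most $2$, part (c) lowers the guarantee from about $0.0141$ to $0.0004$. If predictions pile up near $0$ or $1$, then $K(\nu)$ is large and (6) should be used directly. The curve $\Phi$ is the known one-bin curve (Cornilly et al., 2018; Xu & Tan, 2026). Part (d) adds that an informative summary cannot have a larger gap.

**How much accumulation matters?** Rare long histories can dominate $\sqrt{\mathcal M}$. Proposition 5 instead uses the law of $s=\kappa(\mathbb E[W^2\mid S,C])^{1/2}$ and gives a bound between $\mathbb Es$ and $2\mathbb Es$. Since $W$ is itself additive, one extra summary coordinate makes $s=\kappa W$. For that summary $\Delta\le2\kappa\,\mathbb EW$, which is half the plug-in bound. If $W\le W_0$, Proposition 6 gives $\Delta\le c_*\kappa W_0$ with the optimal constant $c_*\approx1.0765$. This is below the constant $2/\sqrt3\approx1.1547$ that second moments allow.

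## 5 CONCLUSION

In the temporal model (1)–(2), the error budget and the law of the readout determine the worst-case full-history advantage through (6). For readouts with mean $1/2$ in each group, the worst-case loss is quadratic exactly when their densities are bounded. We have treated the law of the readout and the law of accumulation separately. An explicit formula for their joint law remains open.

## A EXACT ADVANTAGE: PROOFS AND EXTENSIONS

We collect the tools, prove Theorem 1 and Corollary 2, and then give the two results on accumulation. Throughout, $\mathbb E_b$ denotes expectation within group $b$, and primes denote independent copies within that group. We write $\eta_S=\mathbb E[\eta\mid S,C]$.

### A.1 Tools

We use three classical facts.

**Ranks.** A bounded variable $Z$ with quantile function $Q_Z$ can be written as $Q_Z(U)$. Its *rank* $U$ is uniform on $(0,1)$ and is a function of $Z$ and independent noise. Gini's identity and the rearrangement inequality state that

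$$\mathbb E|Z-Z'|=\int(4u-2)Q_Z,\qquad \mathbb E[Z\tilde Z]\le\int Q_ZQ_{\tilde Z}.\tag{9}$$

**Martingale Kernels.** For bounded nondecreasing $P,Q$ on $(0,1)$, write $P\prec Q$ if $\int_0^wP\ge\int_0^wQ$ for all $w$, with equality at $w=1$. This is the convex order. In this case there is a probability kernel that maps the law of $P(U)$ to the law of $Q(U)$ and whose output has conditional mean equal to its input (Strassen, 1965).

**Ironing.** For integrable $h$, the function $w\mapsto\int_0^w(h-h^\uparrow)$ is nonnegative and vanishes at $0$ and $1$. The components of the set where it is positive are the *ironing intervals*. Let $\mathcal A$ replace a function by its average on each of these intervals and leave it unchanged elsewhere. Then $h^\uparrow=\mathcal Ah$ almost everywhere, and $\mathcal A$ is self-adjoint. If $z$ is bounded and nondecreasing, so is $\mathcal Az$, and $\mathcal Az\prec z$.

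**AUC Identities.** By balance, the class-conditional laws in a group have densities $2\eta$ and $2(1-\eta)$. Symmetrizing, as in Anonymous (2026), gives

$$\mathrm{AUC}_b(f)=\tfrac12+2\mathbb E_b[\eta(1-\eta')\,\mathrm{sgn}(f-f')]=\tfrac12+\mathbb E_b[(\eta-\eta')\,\mathrm{sgn}(f-f')].\tag{10}$$

This is maximized by $f=\eta$. If $f$ depends only on $(S,C)$ and independent noise, conditioning replaces $\eta$ by $\eta_S$, and the maximizer is $\eta_S$. Hence $0\le\Delta\le\mathrm{Reg}(f)$ for every such $f$. Moreover, $\Delta=\mathbb E_B\Delta_B$, where

$$\Delta_b=\mathbb E_b|\eta-\eta'|-\mathbb E_b|\eta_S-\eta_S'|\le\mathbb E_b|e-e'|,\qquad e=\eta-\eta_S.\tag{11}$$

**Lemma 3** (Regret of a spread-out score)**.** *In group $b$, let $\eta$ have quantile function $Q$ and let a bounded score $f$ have quantile function $y$. Suppose that $y-tu$ is nondecreasing for some $t>0$, that is, $f$ has density at most $1/t$. Then*

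$$\mathrm{AUC}_b(\eta)-\mathrm{AUC}_b(f)\le\frac2t\Big(\mathbb E_b(\eta-f)^2-\int(Q-y)^2\Big).$$

*Proof.* Let $U$ be the rank of $f$. Since $f$ is atomless, averaging $\mathrm{sgn}(f-f')$ over $f'$ gives $2U-1$. By (9) and (10), the left side equals $4(\int Qu-\mathbb E_b[\eta U])$.

The variable $f-tU$ has quantile function $y-tu$. Rearrangement gives $\mathbb E_b[\eta(f-tU)]\le\int Q\,(y-tu)$, and therefore

$$t\Big(\int Qu-\mathbb E_b[\eta U]\Big)\le\int Qy-\mathbb E_b[\eta f]=\frac12\Big(\mathbb E_b(\eta-f)^2-\int(Q-y)^2\Big).\qquad\square$$

**Lemma 4** (Realization by event histories)**.** *Fix $L,\varepsilon,\rho,\beta$ with $\kappa>0$. Let $(C,X,\eta,W)$ be random variables such that $C$ includes $B$, $X,\eta\in[0,1]$ and $\mathbb E[\eta\mid B]=1/2$. Suppose that $W$ lies in a compact subset of $(0,\infty)$ and that $|\eta-X|\le\theta\kappa W$ for a constant $\theta<1$. Then some scalar admissible model has context $C$, summary $S=X/L$, readout $X$, posterior $\eta$ and accumulation $W$.*

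*Proof.* Choose an integer $n>\max\{1,\sup W\}$ with

$$\kappa_n:=L\big(\rho+\varepsilon(1-1/n)\big)\ge\theta\kappa.$$

Create $n$ events, ordered by index, each of age $\beta^{-1}\log(n/W)$. These ages are positive and bounded, and the decayed weights sum to $W$. Give every event the mark

$$m=(m^{(1)},m^{(2)})=\Big(\frac X{LW},\ \frac{\eta-X}{\kappa_nW}\Big),\qquad |m^{(2)}|\le1.$$

Take

$$A=-\beta,\quad v(m)=m^{(1)}+\rho m^{(2)},\quad \phi(m,a)=e^{-\beta a}m^{(1)},\quad D_C=1,\quad q(z)=\mathrm{clip}_{[0,1]}(Lz).$$

Set $r_1=0$ and $r_i=\varepsilon m_{i-1}^{(2)}$ for $i\ge2$. Then (2) holds, $|r_i|\le\varepsilon$, $S=X/L$, and $LZ_0=X+\kappa_nWm^{(2)}=\eta$. Finally, draw $Y$ with success probability $\eta$. □

### A.2 Proof of Theorem 1

*Proof.* Within a fixed group, write $x=x_b$ and $y=y_{b,t}$.

**Step 1: Spread out the readout.** We have $x-y=(x-tu)-(x-tu)^\uparrow$, so ironing gives $x\prec y$. Draw $f_t$ from the corresponding martingale kernel at $X$, using independent noise. Then $f_t$ has quantile function $y$ and $\mathbb E[f_t\mid H,C]=X$. By orthogonality,

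$$\mathbb E_b(\eta-f_t)^2=\mathbb E_b(\eta-X)^2+\int(y^2-x^2).$$

**Step 2: Bound its regret.** By (4), $y-tu$ is nondecreasing. The quantile function $Q$ of $\eta$ lies in $\mathcal P$, so $\int(Q-y)^2\ge\int(\Pi y-y)^2$. Applying Lemma 3, averaging over groups and using (3) gives

$$\mathrm{Reg}(f_t)\le\frac2t\Big(\sigma^2+\mathbb E_B\mathcal V_B(t)\Big).$$

This proves (i).

**Step 3: Solve a convex problem over quantile functions.** Let $\mathcal Q$ be the set of families $(Q_b,P_b)_b$ of nondecreasing functions in $\mathcal P$ with $P_b\prec Q_b$. This set is convex, and it is compact in $L^2$ by Helly's selection theorem. Define

$$\mathsf{gain}=4\,\mathbb E_B\int u\,(Q_B-P_B),\qquad \mathsf{err}=\mathbb E_B\int\big(Q_B^2-2P_Bx_B+x_B^2\big).$$

Both functionals are continuous. The first is linear and the second is convex.

For $\delta\ge\sigma_0^2$, let $G(\delta)$ be the maximum of $\mathsf{gain}$ subject to $\mathsf{err}\le\delta$. The choice $Q_b=P_b=\Pi x_b$ is feasible. The function $G$ is concave, so it is continuous on $(\sigma_0^2,\infty)$.

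The Lagrangian is continuous and concave on the compact convex set $\mathcal Q$, and affine in the multiplier $2/t$. The minimax theorem (Sion, 1958) therefore gives

$$G(\delta)=\inf_{t>0}\max_{\mathcal Q}\Big[\mathsf{gain}+\frac2t(\delta-\mathsf{err})\Big].\tag{12}$$

Fix $t$. In each group, let $z=\Pi y$ and let $\mathcal A$ be the averaging operator of $x-tu$. The pairs $(Q_b,P_b)=(z,\mathcal Az)$ form an element of $\mathcal Q$. Self-adjointness gives

$$\int(\mathcal Az)(x-tu)=\int z\,(x-tu)^\uparrow=\int z\,(y-tu).$$

For this element, we obtain

$$\frac t2\,\mathsf{gain}-\mathsf{err}=\mathbb E_B\int\big(2zy-z^2-x^2\big)=\mathbb E_B\mathcal V_B(t).\tag{13}$$

Substituting into (12) yields $G(\sigma^2)\ge\Psi_\nu(\sigma)$.

**Step 4: Realize the solution in the temporal model.** Take any element of $\mathcal Q$ with $\mathsf{err}<\sigma^2$. Let $U$ be uniform and independent of $B$, and put $X=x_B(U)$. Draw $\eta$ from the martingale kernel for $P_B\prec Q_B$ at $P_B(U)$. Then $\eta$ has quantile function $Q_b$ in group $b$, and $\mathbb E(\eta-X)^2=\mathsf{err}$.

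Since $\mathsf{err}<\kappa^2\mathcal M$, there is a $w_0>0$ for which $W=|\eta-X|/\kappa+w_0$ has second moment $\mathcal M$. Lemma 4 applies with $C=B$ and $\theta=1/(1+\kappa w_0)$. It gives an admissible model with the prescribed data.

In this model, $\eta_S=\mathbb E[P_B(U)\mid X,B]$. By Jensen's inequality and (9),

$$\mathbb E_b|\eta_S-\eta_S'|\le\int(4u-2)P_b.$$

Together with (11) and part (i), this shows that

$$\mathsf{gain}\le\Delta\le\Psi_\nu(\sigma)\qquad\text{whenever }\mathsf{err}<\sigma^2.\tag{14}$$

Since $\sigma>\sigma_0$, the supremum of $\Delta$ is at least $\lim_{\delta\uparrow\sigma^2}G(\delta)=G(\sigma^2)\ge\Psi_\nu(\sigma)$. This proves (ii). □

### A.3 Proof of Corollary 2

*Proof.* If $\sigma=0$, then $\eta=X$ and the upper bounds are immediate. Assume $\sigma>0$.

**Step 1: Add uniform noise.** Add to $X$ an independent variable uniform on $[-t/2,t/2]$. The resulting score has density at most $\omega(t)/t$ in each group. Lemma 3 gives

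$$\Delta\le\frac{2\omega(t)}t\Big(\sigma^2+\frac{t^2}{12}\Big).$$

Taking $t=2\sqrt3\,\sigma$ proves (a). The upper bound in (b) follows because $(2\sqrt3)^\alpha\le2\sqrt3$.

**Step 2: Match the exponent.** Use one group and let $h=n^{-1/\alpha}$. Consider the $n$ intervals of length $h$ centered at $(j-\frac12)/n$ for $1\le j\le n$. Choose one uniformly, and draw $X$ and $\eta$ independently and uniformly from it.

For $t\le h$, we have $\omega(t)\le th^{\alpha-1}\le t^\alpha$. For $h\le t\le1$, we have $\omega(t)\le t+1/n\le2t^\alpha$. Lemma 4 with $W=2h/\kappa$ gives a model with $\sigma=2h$.

Here $\eta_S$ is the center of the chosen interval. Only pairs from the same interval contribute to $\Delta$, so $\Delta=h/(3n)=h^{1+\alpha}/3$. Letting $n\to\infty$ completes (b).

**Step 3: Identify the quadratic coefficient.** The upper bound in (c) is Lemma 3 with $f=X$. Now suppose that all means are $1/2$, so that $x\in\mathcal P$. With $R(w)=\int_0^w(x-y)\ge0$, integration by parts gives

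$$\mathcal V_b(t)=\Big[\int(y-x)^2-\int(y-\Pi y)^2\Big]+2\int R\,dx.\tag{15}$$

Both terms are nonnegative. By (6), $\Psi_\nu(\sigma)/\sigma^2$ is therefore nonincreasing in $\sigma$. Call its limit at zero $2K'$. The upper bound and Theorem 1(ii) give $K'\le K(\nu)$.

For the converse, take any finite $K>K'$ and put $t=1/K$. By (14), $\mathsf{gain}\le2K\,\mathsf{err}$ throughout $\mathcal Q$. By (13), $\mathbb E_B\mathcal V_B(t)\le0$, so both terms of (15) vanish in every group. Thus $x=\Pi y=\mathrm{clip}_{[0,1]}(y-c)$, and $x$ is constant on each ironing interval.

On such an interval, $y$ has slope $t$ and crosses $x$ at the midpoint. Elsewhere $y=x$ almost everywhere. Since $\int x=1/2$, there is a set of positive measure on which $x>0$ and $y\le x$. On this set $y-c\ge x$, which forces $c\le0$. Symmetrically, $c\ge0$.

Hence $x=\mathrm{clip}_{[0,1]}(y)$. This function cannot be constant on an ironing interval, so there are no such intervals. It follows that $x-tu$ is nondecreasing, which means $K(\nu)\le K$. This proves (8).

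**Step 4: Maximize over readout laws.** For $0<\sigma<1/2$, let $Q^t=\mathrm{clip}_{[0,1]}(\frac12+t(u-\frac12))$. Its variance and mean difference are

$$\Big(\frac{t^2}{12},\ \frac t3\Big)\quad\text{for }t\le1,\qquad\Big(\frac14-\frac1{6t},\ \frac12-\frac1{6t^2}\Big)\quad\text{for }t\ge1.$$

Choose $t$ so that the variance is $\sigma^2$. The mean difference is then $\Phi(\sigma)$. For the constant readout $1/2$, the pair $(Q^t,\frac12)$ shows that $G(\sigma^2)\ge\Phi(\sigma)$. By Step 4 of Appendix A.2, no smaller bound is valid.

For $\sigma^2\le1/12$, the upper bound follows from (a). Otherwise $t\ge1$. For $Z\in[0,1]$ with mean $1/2$, put

$$J(Z)=\frac t2\,\mathbb E_b|Z-Z'|-\mathrm{Var}_b(Z)=\int\Big[2t\big(u-\tfrac12\big)\big(Q_Z-\tfrac12\big)-\big(Q_Z-\tfrac12\big)^2\Big].$$

The integrand is maximized pointwise by $Q^t$, so $J(\eta)\le\frac t2\Phi(\sigma)-\sigma^2$. Also $J(\eta_S)\ge0$, because $|\eta_S-\eta_S'|\ge(\eta_S-\eta_S')^2$. Finally,

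$$\mathrm{Var}_b(\eta)-\mathrm{Var}_b(\eta_S)=\mathbb E_be^2\le\mathbb E_b(\eta-X)^2.$$

Averaging $J(\eta)-J(\eta_S)$ over groups gives $\frac t2\Delta-\sigma^2\le\frac t2\Phi(\sigma)-\sigma^2$.

For $\sigma\ge1/2$, the bound $1/2$ is trivial, and it is sharp by monotonicity of $G$. □

### A.4 Conditional Accumulation

This subsection uses the pathwise inequality in (3). Let $s=\kappa(\mathbb E[W^2\mid S,C])^{1/2}$, with quantile function $s_b$ in group $b$. Define

$$h_b(w)=s_b(w^{1/3})^2\,w^{-2/3},\qquad \tau_b(u)=\sqrt{h_b^\uparrow(u^3)},\qquad \Gamma=2\,\mathbb E_B\int\tau_B(u)\,u^2.$$

Thus $\tau_b^2$ is the isotonic regression of $s_b^2/u^2$ with weight $u^2$.

**Proposition 5** (Advantage under conditional accumulation)**.** *Every admissible model satisfies*

$$\boxed{\Delta\le\Gamma,\qquad \mathbb Es\le\Gamma\le\min\big\{2\,\mathbb Es,\ 2\sigma/\sqrt3\big\}.}$$

*Fix $L,\varepsilon,\rho,\beta$ with $\kappa>0$, and prescribe laws for $s$ in each group, supported on a compact subset of $(0,1/\sqrt{12}]$. The supremum of $\Delta$ over admissible models with these data equals $\Gamma$.*

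*Proof.* Fix a group and write $\tau=\tau_b$.

**Step 1: Record the properties of $\tau$.** Substituting $w=u^3$ in the ironing facts gives $s_b^2\prec(\tau u)^2$. On each transformed ironing interval, $\tau$ is constant and these two functions have equal integrals. Elsewhere they agree almost everywhere. With the convention $0/0=0$, it follows that

$$\int s_b^2/\tau=\int\tau u^2.\tag{16}$$

Moreover,

$$\int_w^1h_b=3\int_{w^{1/3}}^1s_b^2\le3\|s\|_\infty^2(1-w).$$

The primitive of $h_b$ therefore has an affine minorant of slope $3\|s\|_\infty^2$ that touches it at $1$. Hence $\tau\le\sqrt3\,\|s\|_\infty$.

**Step 2: Bound the residual.** By (3),

$$\mathbb E[e^2\mid S,C]\le\mathbb E[(\eta-X)^2\mid S,C]\le s^2.$$

Let $U$ and $V$ be the ranks of $s$ and $e$. Then $\mathbb E_b[e^2\mid U]\le s_b(U)^2$, and $\tilde V=|2V-1|$ is uniform. In particular, $e=0$ almost surely where $\tau(U)=0$. By (9) and (11),

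$$\Delta_b\le2\,\mathbb E_b\big[|e|\tilde V\big]\le\mathbb E_b\Big[\frac{e^2}{\tau(U)}+\tau(U)\tilde V^2\Big]\le\int\frac{s_b^2}\tau+\int\tau u^2.$$

The last step uses rearrangement. Equation (16) now gives $\Delta\le\Gamma$.

**Step 3: Compare with moments.** Since $\int(\tau u)^2=\int s_b^2$ and $\mathbb Es^2=\sigma^2$, Cauchy–Schwarz gives $\Gamma\le2\sigma/\sqrt3$. Convex order and concavity of the square root give $\int\tau u\le\int s_b$, so $\Gamma\le2\mathbb Es$. Since $s_b$ is nondecreasing,

$$\int s_b\le2\int us_b\le\int\big(s_b^2/\tau+\tau u^2\big),$$

which gives $\mathbb Es\le\Gamma$.

**Step 4: Approach equality.** Draw $s$ from its prescribed law. Draw $R^2$, with $R\ge0$, from the martingale kernel for $s_b^2\prec(\tau u)^2$ at $s^2$. Step 1 gives $R\le1/2$. For $0<\theta<1$ and an independent fair sign $\xi$, set

$$C=(B,s),\qquad X=\tfrac12,\qquad \eta=\tfrac12+\theta\xi R,\qquad \kappa^2W^2=\theta R^2+(1-\theta)s^2.$$

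Then $|\eta-X|\le\sqrt\theta\,\kappa W$, so Lemma 4 applies. In the resulting model, $\kappa^2\mathbb E[W^2\mid S,C]=s^2$ and $\eta_S=1/2$. Therefore

$$\Delta_b=\theta\,\mathbb E_b\max(R,R')=2\theta\int\tau u^2.$$

Let $\theta\uparrow1$. □

### A.5 Bounded Accumulation

Let $\gamma\approx0.4673$ be the unique positive solution of $\gamma+(1+\gamma^2)\arctan\gamma=1$. Put $c_*=(1+\gamma)^2/2\approx1.0765$.

**Proposition 6** (Optimal constant under bounded accumulation)**.** *Every admissible model with $W\le W_0$ satisfies*

$$\boxed{\Delta\le c_*\,\kappa W_0.}$$

*If $0<\kappa W_0\le1/3$, this is the supremum of $\Delta$, even among models with $W\equiv W_0$.*

*Proof.* Write $R=\kappa W_0$. We may assume $R>0$.

**Step 1: Reduce to centered signs.** Given $(H,C)$, draw $\xi\in\{-1,1\}$ with mean $(\eta-X)/R$. Let $\mu=\mathbb E[\xi\mid S,C]$ and $\zeta=\xi-\mu$. Then $e=R\,\mathbb E[\zeta\mid H,C]$. By (11) and Jensen's inequality, $\Delta_b\le R\,\mathbb E_b|\zeta-\zeta'|$.

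Take two independent signs with means $x$ and $y$, and center each. Enumerating the four outcomes shows that their expected distance is

$$k(x,y)=1-\frac{x^2+y^2}2+\frac{(1+xy)|x-y|}2.$$

**Step 2: Construct an extremal law.** On $[-\gamma,\gamma]$, let $p(y)=(1+\gamma^2)/(1+y^2)^2$. The equation for $\gamma$ shows that $p$ is a probability density. Its mean is $0$, and its second moment is $2(1+\gamma^2)\arctan\gamma-1=1-2\gamma$.

The function $g(x)=\int_{-\gamma}^{\gamma}k(x,y)p(y)\,dy$ is continuous and even. For $|x|<\gamma$,

$$g''(x)=-1+(1+x^2)p(x)+2\int_{-\gamma}^xyp(y)\,dy=-1+\frac{1+\gamma^2}{1+x^2}+\Big(1-\frac{1+\gamma^2}{1+x^2}\Big)=0.$$

For $x\ge\gamma$, the two moments of $p$ give $g(x)=c_*-(x-\gamma)^2/2$. Hence $g\le c_*$ on $[-1,1]$, with equality on $[-\gamma,\gamma]$.

**Step 3: Compare with the extremal law.** Draw $\mu_*$ from $p$ and a sign $\xi_*$ with conditional mean $\mu_*$, independently of the model. Put $\zeta_*=\xi_*-\mu_*$. Step 2 gives

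$$\mathbb E_b|\zeta-\zeta_*|=\mathbb E_b\,g(\mu)\le c_*,\qquad \mathbb E|\zeta_*-\zeta_*'|=c_*.$$

If $F$ and $F_*$ are the distribution functions of $\zeta$ and $\zeta_*$, the classical energy-distance identity reads

$$2\,\mathbb E_b|\zeta-\zeta_*|-\mathbb E_b|\zeta-\zeta'|-\mathbb E|\zeta_*-\zeta_*'|=2\int_{\mathbb R}(F-F_*)^2\ge0.$$

Thus $\mathbb E_b|\zeta-\zeta'|\le c_*$, which proves the bound.

**Step 4: Approach equality.** For $0<\theta<1$, take

$$C=B,\qquad W=W_0,\qquad X=\tfrac12-\theta R\mu_*,\qquad \eta=X+\theta R\xi_*.$$

Since $R\le1/3$ and $\gamma<1/2$, both $X$ and $\eta$ lie in $[0,1]$, and Lemma 4 applies. The summary reveals exactly $\mu_*$, so $\eta_S=1/2$ and $\Delta=\theta Rc_*$. Let $\theta\uparrow1$. □
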